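# ON THE NUMBER OF BRANCHES OF A RELAXATION STEP ON SURFACES WITH SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ range over the monic complex polynomials of degree $n\ge2$ with simple roots whose critical points have multiplicity at most $r$, where $1\le r\le n-1$. We consider rules that lower $|P|$ from every point other than a root by a step of length at most a fixed $h<\infty$. The least number of continuous branches of such a rule is exactly $r+2$. This number is attained by an explicit, everywhere convergent descent algorithm. If $r=n-1$ and the length is unrestricted, the least number equals the Schwarz genus of the problem of naming an exact root. For descent on quadratic models in $p$ real variables it is $p+1$.

**1.** How many different formulas are needed to make a single step downhill on a surface with saddle points? We answer this question first of all for the surfaces $\Phi=|P(z)|^2$.

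Fix $n\ge2$ and $1\le r\le n-1$. Let $\mathcal P_{n,r}$ be the class of complex polynomials $P$ such that:

- 1°. $P$ is monic of degree $n$.
- 2°. $P$ has no multiple roots.
- 3°. Every root of $P'$ has multiplicity at most $r$.

For $r=n-1$ condition 3° is void, and we write $\mathcal P_n$. Let $X_{n,r}$ be the space of pairs $(P,z)$ with $P\in\mathcal P_{n,r}$ and $P(z)\ne0$. A step $w\in\mathbb C$ *relaxes* at $(P,z)$ if

$$|P(z+w)|<|P(z)|.$$

A *rule* assigns a relaxing step to every point of $X_{n,r}$. It has $N$ *branches* if $X_{n,r}$ is a union of $N$ subsets on each of which the rule is continuous. The subsets are arbitrary, so the tests that select a branch are not restricted. For $0<h\le\infty$, let $b_h(n,r)$ be the least number of branches of a rule with $|w|\le h$.

The principal result is

$$b_h(n,r)=r+2\qquad(0<h<\infty).$$

Thus three branches are necessary and sufficient when all saddles are simple, whatever the degree. For the whole class $\mathcal P_n$ the number is $n+1$.

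**2.** The class $\mathcal P_{n,r}$ is the one on which Glazman's universal algorithm $\mathfrak R_2$ operates [1]. Near a saddle that algorithm estimates the degree of degeneration, chooses among as many as $r+1$ directions, and finds the step length by tests along an infinite control sequence. Voevodin's algorithm [2], as described in [1], makes finitely many trials on a circle. The later steps of Kneser [3] and Kalantari [4] also proceed by cases. These works do not determine how few alternatives would suffice.

Lower bounds on branching were introduced by Smale [5] for the approximation of all roots. Vassiliev [6] sharpened them, and showed that approximating one root requires $n$ branches when $n$ is a prime power. These arguments use the closeness of the output to a root. A relaxation step need not come near a root and may lower $|P|$ by an arbitrarily small amount, so they do not apply to it directly. The theorems of McMullen [7] and Shub and Smale [8] concern a different matter, the convergence of one formula from almost all data. We know of no earlier lower bound, growing with the degree, for a single descent step.

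It turns out that a step of bounded length needs strictly more branches than an exact root, for every $n\ge 2$. Without the bound on the length, the two problems need the same number.

**3.** Branches can be counted by counting trials. A *complete system of $N$ trials* consists of continuous functions $w_1,\dots,w_N$ on the whole of $X_{n,r}$, with $|w_j|\le h$, at least one of which relaxes at each point.

**Lemma 1.** *A rule with $N$ branches and $|w|\le h$ exists if and only if a complete system of $N$ trials exists.*

A trial may depend on all the coefficients of $P$. In particular, it may depend continuously on the values of $P$ and its derivatives at earlier trial points. A finite computation tree with continuous operations defines a rule with one branch for each leaf, so our lower bounds also bound the number of leaves.

**4.** We now describe an algorithm $\mathfrak T$ with $r+2$ trials per step and no control sequences. Put $m=r+1$ and $\kappa=1/(20m)$. A step from $z$ is made as follows.

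1) Put $a_k=P^{(k)}(z)/(k!\,P(z))$ and

$$\sigma(\rho)=\sum_{k=1}^m|a_k|\rho^k,\qquad \tau(\rho)=\sum_{k=m+1}^n|a_k|\rho^k .$$

Take the largest $\rho\le h$ for which $\sigma(\rho)\le\frac12$ and $\tau(\rho)\le\kappa\sigma(\rho)$. Write $\sigma=\sigma(\rho)$.

2) Form the polynomial

$$T(\zeta)=1+\frac1{2\sigma}\sum_{k=1}^m a_k\rho^k\zeta^k .$$

3) For $j=0,1,\dots,m$ find the real solution $\theta_j$ of

$$(m+1)\theta-2\arg T(e^{i\theta})=2\pi j. \tag{1}$$

The argument takes its principal value. We shall see that the left side is strictly increasing.

4) Try the steps $w_j=\rho e^{i\theta_j}$, and take one for which $|P(z+w_j)|$ is least.

**Theorem 1.** *For $0<h\le\infty$ the steps $w_0,\dots,w_m$ form a complete system of $r+2$ trials on $X_{n,r}$. For every $(P,z_0)\in X_{n,r}$ the sequence $z_k$ constructed by $\mathfrak T$ converges to a root of $P$, and for all sufficiently large $k$*

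$$|P(z_{k+1})|\le\Bigl(1-\frac1{40(r+1)}\Bigr)|P(z_k)|.$$

Geometric convergence of descent methods is known [1, 3]. What matters here is the number of trials, which cannot be lowered.

**Theorem 2.** *Let $n\ge2$, $1\le r\le n-1$ and $0<h<\infty$. For any $r+1$ continuous trials of length at most $h$ there is a point of $X_{n,r}$ at which none of them relaxes. Consequently $b_h(n,r)=r+2$.*

**5.** Now allow steps of any length. Let $g(n)$ be the least number of open sets covering $\mathcal P_n$ on each of which a root of $P$ can be chosen continuously. This is the Schwarz genus of the $n$-sheeted root covering, the quantity in Vassiliev's one-root problem [6].

**Theorem 3.** *For $n\ge2$ we have $b_\infty(n,n-1)=g(n)$. In particular $b_\infty(n,n-1)\le n$, with equality if $n$ is a prime power.*

The first assertion is the new one. We do not evaluate $g(n)$ for other $n$, nor $b_\infty(n,r)$ for $r<n-1$.

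The other algorithm of [1], for functionals of $p$ real variables, finds its special step from a finite complete set of Lagrange schemes for the second differential. The corresponding question concerns the models

$$q(s)=(v,s)+\tfrac12(Hs,s),\qquad s\in\mathbb R^p,$$

where $H$ is symmetric, and either $v\ne0$ or $H$ has a negative eigenvalue. Here a step relaxes if $q(s)<0$. Rules and branches are defined as before.

**Theorem 4.** *For these models the least number of branches is $p+1$, with or without a bound $|s|\le h$. It remains $p+1$ if $H$ is required to be nondegenerate whenever $v=0$.*

That one continuous formula cannot select an approximate lowest eigenvector is noted in [9, Appendix A].

We pass to the proofs. Theorem 2 is proved in Secs. 8–10.

**6.** *Proof of Lemma 1.* Given a complete system, taking the first trial that relaxes gives a rule with $N$ branches.

Conversely, let a rule $w$ be continuous on a set $A$. Relaxation is an open condition. So for each $a\in A$ there are $\varepsilon_a,d_a>0$ with two properties:

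- every step within $\varepsilon_a$ of $w(a)$ relaxes at every point of the ball $B(a,d_a)$;
- $|w(a')-w(a)|<\varepsilon_a$ for $a'\in A\cap B(a,2d_a)$.

On $U=\bigcup_a B(a,d_a)$ take a locally finite partition of unity $\varphi_a$ subordinate to these balls, and put $\tilde w=\sum\varphi_a w(a)$. Given $x\in U$, choose among the $a$ with $\varphi_a(x)>0$ a point $a^*$ with the largest $d_a$. The others lie in $B(a^*,2d_{a^*})$. Hence $|\tilde w(x)-w(a^*)|<\varepsilon_{a^*}$, and $\tilde w(x)$ relaxes at $x$. Also $|\tilde w|\le h$.

Doing this for each branch gives an open cover $U_1,\dots,U_N$ with continuous relaxing steps $\tilde w_j$. Choose continuous $\psi_j$ with values in $[0,1]$, with $\operatorname{supp}\psi_j\subset U_j$ and $\max_j\psi_j\equiv1$. The functions $\psi_j\tilde w_j$, extended by zero, form a complete system. ∎

The same proof applies to the models of Theorem 4.

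**7.** *Proof of Theorem 1.* By 3°, the numbers $a_1,\dots,a_m$ do not all vanish. Hence $\sigma(\rho)$ increases strictly from $0$ to $\infty$. So does $\tau(\rho)/\sigma(\rho)$ if $n>m$, as one sees on dividing numerator and denominator by $\rho^m$. If $n=m$, then $\tau\equiv0$. Thus $\rho$ is positive and depends continuously on $(P,z)$, and $T$ is continuous in $(P,z)$ too.

Write $T=1+\sum t_k\zeta^k$. Then $\sum|t_k|=\frac12$, so $|T-1|\le\frac12$ in the closed unit disc.

The points $\zeta_j=e^{i\theta_j}$ are the nodes of a Szegő quadrature formula (see [10]). We derive what is needed. The polynomial $T^*(\zeta)=\zeta^m\overline{T(1/\bar\zeta)}$ is monic of degree $m$, with all its zeros in the open disc. So $B=\zeta T^*/T$ is a Blaschke product of degree $m+1$. On the circle $B(e^{i\theta})=e^{i\varphi(\theta)}$, where $\varphi$ is the left side of (1). Therefore $\varphi'>0$. The $\theta_j$ are thus unique and continuous in $T$, and the $\zeta_j$ are the $m+1$ simple zeros of $D=T-\zeta T^*$.

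We have $-\zeta_jD'(\zeta_j)=T(\zeta_j)\varphi'(\theta_j)$. For a polynomial $f$ of degree at most $m$, expand $f/D$ in partial fractions and put $\zeta=0$. This gives

$$f(0)=\sum_{j=0}^m\lambda_j\frac{f(\zeta_j)}{T(\zeta_j)},\qquad \lambda_j=\frac1{\varphi'(\theta_j)}>0. \tag{2}$$

Taking $f=T$ shows that $\sum\lambda_j=1$.

The map $f\mapsto\operatorname{Re}(f\overline T)$ goes from a real space of dimension $2m+2$ into the real trigonometric polynomials of degree at most $m$, which have dimension $2m+1$. By the maximum principle its kernel is $i\mathbb RT$, so it is onto. Hence $|T|^{-2}=\operatorname{Re}(f/T)$ on the circle for some $f$ of degree at most $m$. Denote the mean over the circle by $\langle\cdot\rangle$. By (2), and since $\langle 1/T\rangle=1$,

$$\sum_j\frac{\lambda_j}{|T(\zeta_j)|^2}=\langle|T|^{-2}\rangle=1+\langle|T^{-1}-1|^2\rangle\ge1+\frac49\sum|t_k|^2\ge1+\frac1{9m}.$$

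So $|T(\zeta_j)|\le(1+1/(9m))^{-1/2}\le1-\kappa$ for some $j$.

The quotient $P(z+\rho\zeta_j)/P(z)$ differs from $(1-2\sigma)+2\sigma T(\zeta_j)$ by at most $\tau(\rho)\le\kappa\sigma$. Consequently

$$\min_j|P(z+w_j)|\le(1-\kappa\sigma)|P(z)|, \tag{3}$$

and the system is complete. No trial lands on a root, since $\sigma+\tau(\rho)<1$.

If the decreasing sequence $|P(z_k)|$ had a positive limit, the $z_k$ would stay in a compact set free of roots. There $\sigma$ is bounded below, contrary to (3). So $P(z_k)\to0$.

As $z$ approaches a root, which is simple, $|a_1|\to\infty$ and $a_k=O(|a_1|)$ for all $k$. The solution $\rho_1$ of $\sigma(\rho_1)=\frac12$ satisfies $\rho_1\le1/(2|a_1|)\to0$, and $\tau(\rho_1)=O(|a_1|\rho_1^2)\to0$. Near the roots we therefore have $\rho=\rho_1$ and $\sigma=\frac12$. The steps tend to zero, so $z_k$ converges to one root, and (3) gives the stated rate. ∎

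**8.** The idea of the lower bound is to answer any $m$ trial points with a polynomial that defeats them all, and to seek a fixed point of this correspondence. The answer can fail only on an exceptional set of configurations. We first show that this set carries a continuous $m$-th root.

Let $m\ge2$. For $W=(w_1,\dots,w_m)\in\mathbb C^m$ put

$$Q_j(w)=w\prod_{i\ne j}(w-w_i),\qquad c_j=Q_j(w_j),$$

$$\Omega=\{W:\ c_j\ne0\ \text{ and }\ \operatorname{Re}(c_1/c_j)>0\ \text{ for all }j\}.$$

**Lemma 2.** *There is a continuous function $\xi$ on $\Omega$ with $\xi^m=c_1$.*

*Proof.* Let $\Lambda=\{\lambda\in\mathbb C^m:\operatorname{Re}\lambda_j>0\text{ for all }j\}$. Let $E\subset\Lambda\times\mathbb C^m$ be defined by

$$\sum_j\lambda_jw_j^k=0\quad(1\le k<m),\qquad \sum_j\lambda_jw_j^m=1. \tag{4}$$

We use the following observation. If $\lambda\in\Lambda$ and the coordinates of $W$ take exactly $d\ge1$ distinct nonzero values, then the sums $\sum\lambda_jw_j^k$, $1\le k\le d$, do not all vanish. Indeed, collecting equal coordinates gives weights with positive real parts, and the Vandermonde determinant of the $d$ values is nonzero.

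It follows that at each point of $E$ the $w_j$ are distinct and nonzero. The Jacobian $\det(k\lambda_jw_j^{k-1})$ is then nonzero, so $E\to\Lambda$ is a local homeomorphism.

This map is also proper. Otherwise there would be points of $E$ with $\lambda$ converging in $\Lambda$ and $|W|\to\infty$. A limit of $W/|W|$ would be a nonzero vector for which all $m$ sums vanish, contrary to the observation.

Hence $E\to\Lambda$ is a finite covering, and it is trivial because $\Lambda$ is convex. The group of $m$-th roots of unity $\omega$ acts freely on each fibre by $W\mapsto\omega W$, so it permutes the sheets freely. Choosing one sheet in each orbit, we obtain a locally constant function $\chi$ on $E$ with $\chi^m=1$ and $\chi(\lambda,\omega W)=\omega\chi(\lambda,W)$.

Now let $W\in\Omega$. By Lagrange's interpolation formula, $\sum_jw_j^k/c_j$ equals $0$ for $1\le k<m$ and $1$ for $k=m$. Put $\lambda_j=c_1/c_j$, and let $y$ be any root of $y^m=c_1$. Then $(\lambda,W/y)$ satisfies (4). The number

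$$\xi(W)=y\,\chi(\lambda,W/y)$$

does not depend on the choice of $y$. Since $y$ can be chosen continuously near any $W$, the function $\xi$ is continuous. ∎

**9.** Let $\Delta$ be the closed unit disc, $S^1$ its boundary, and $C$ the closed sector $|\arg\zeta|\le\pi/3$, including $0$. Let $K$ be the compact convex set of polynomials

$$Q(w)=w^m+q_{m-1}w^{m-1}+\dots+q_1w,\qquad |q_k|\le2^{m+1}.$$

**Lemma 3.** *Let $m\ge2$. For any continuous functions $w_1,\dots,w_m:S^1\times K\to\Delta$ there is a pair $(u,Q)$ such that $uQ\bigl(w_j(u,Q)\bigr)\in C$ for all $j$.*

*Proof.* Consider the relatively open set

$$\Gamma=\{(u,W)\in S^1\times\Delta^m:\ W\in\Omega,\ uc_1\notin[0,\infty)\}.$$

On $\Gamma$ the function $uc_1$ has a continuous $m$-th root. Dividing it by the function $\xi$ of Lemma 2, we obtain a continuous function $\eta$ on $\Gamma$ with

$$\eta^m=u. \tag{5}$$

1) *For each $(u,W)\in(S^1\times\Delta^m)\setminus\Gamma$ there is $Q\in K$ with $uQ(w_i)\in C$ for all $i$.*

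The coefficients of $Q_j$ have modulus at most $2^{m-1}$, and $Q_j(w_i)=0$ for $i\ne j$. If some $c_j=0$, take $Q_j$. If $uc_1>0$, take $Q_1$.

In the remaining case all $c_i$ are nonzero and $\operatorname{Re}(c_1/c_j)\le0$ for some $j$. The sectors $C/(uc_1)$ and $C/(uc_j)$ have opening $2\pi/3$, and their axes make an angle of at least $\pi/2$. They leave at most two gaps, each of opening at most $5\pi/6$. The number $1$ lies either in one of the sectors or in a gap. In the latter case it is a sum of two vectors along the sides of the gap, each of length at most $1/\sin(5\pi/6)=2$. In both cases

$$1=t_1+t_j,\qquad t_1uc_1\in C,\qquad t_juc_j\in C,\qquad |t_1|,|t_j|\le2 .$$

The polynomial $Q=t_1Q_1+t_jQ_j$ lies in $K$ and has the required property.

2) Suppose that the lemma is false for the map $W(u,Q)=(w_1,\dots,w_m)$. By compactness there is $\delta>0$ such that

$$\max_j\operatorname{dist}\bigl(uQ(w_j(u,Q)),C\bigr)\ge\delta\quad\text{on } S^1\times K. \tag{6}$$

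Each point of $S^1\times\Delta^m$ outside $\Gamma$ has a neighbourhood on which the fixed polynomial given by 1) makes all these distances less than $\delta$. These neighbourhoods, together with $\Gamma$, cover $S^1\times\Delta^m$. Assign to $\Gamma$ any element of $K$, and combine the polynomials by a partition of unity. Since $K$ and $C$ are convex, we obtain a continuous map $\Psi:S^1\times\Delta^m\to K$ such that

$$\operatorname{dist}\bigl(u\,\Psi(u,W)(w_j),C\bigr)<\delta\quad\text{for all } j,\ \text{ if }(u,W)\notin\Gamma. \tag{7}$$

3) For real $\theta$ define $F_\theta:K\to K$ by

$$F_\theta(Q)=\Psi\bigl(e^{i\theta},W(e^{i\theta},Q)\bigr).$$

If $F_\theta(Q)=Q$, then $(e^{i\theta},W(e^{i\theta},Q))\in\Gamma$, by (6) and (7). So $\eta$ is defined at every fixed point. By (5), the fixed points of $F_\theta$ fall into $m$ disjoint compact sets $Z_k(\theta)$, $k\in\mathbb Z/m$, where $Z_k(\theta)$ is singled out by

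$$\eta=e^{i(\theta+2\pi k)/m}.$$

Let $I_k(\theta)$ be the fixed point index of $F_\theta$ on $Z_k(\theta)$. We use the additivity and homotopy invariance of the index, and the fact that a self-map of a compact convex set has total index $1$ [11, Ch. VII].

The sets $\{(\theta,Q):Q\in Z_k(\theta)\}$ are closed and disjoint in $\mathbb R\times K$, and together they contain all the fixed points. Hence each $I_k(\theta)$ is locally constant, and so constant. But $F_{\theta+2\pi}=F_\theta$ and $Z_k(\theta+2\pi)=Z_{k+1}(\theta)$. All the $I_k$ are therefore equal, and $mI_0=1$. This is impossible for $m\ge2$. ∎

**10.** *Proof of Theorem 2.* The substitution $P(x)\mapsto h^nP(x/h)$ preserves $\mathcal P_{n,r}$, so we may take $h=1$. Put $m=r+1$. Put $V=1$ if $n=m$, and $V(w)=1+(w/R)^{n-m}$ if $n>m$, where $R\ge2$. In both cases $|\arg V|\le\pi/6$ on $\Delta$.

For $(u,Q)\in S^1\times K$ let $P_{u,Q}$ be the monic polynomial proportional to

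$$1+\varepsilon\,u\,Q(w)V(w).$$

It has degree $n$, depends continuously on $(u,Q)$, and does not vanish at $0$. We choose $R$ and $\varepsilon>0$ so that it lies in $\mathcal P_{n,r}$.

If $n=m$, condition 3° is void. If $n>m$, then as $R\to\infty$ the polynomial $R^{-m}Q(Ry)V(Ry)$ tends to $y^m+y^n$, uniformly in $Q\in K$. The derivative of the limit is $y^{m-1}(m+ny^{n-m})$, whose roots have multiplicity at most $m-1=r$. By continuity of roots, 3° holds for all $Q\in K$ once $R$ is large.

With $R$ fixed, the critical values of $QV$ are bounded for $Q\in K$. For small $\varepsilon$, no critical value of $1+\varepsilon uQV$ is zero, which gives 2°.

Given $m$ continuous trials of length at most $1$, evaluate them at $(P_{u,Q},0)$. Lemma 3 supplies a pair $(u,Q)$ with $uQ(w_j)\in C$ for all $j$. Then $\operatorname{Re}\bigl(uQ(w_j)V(w_j)\bigr)\ge0$, and so

$$|P_{u,Q}(w_j)|\ge|P_{u,Q}(0)|\qquad(j=1,\dots,m).$$

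No trial relaxes. Lemma 1 and Theorem 1 now give $b_h(n,r)=r+2$. ∎

**11.** *Proof of Theorem 3.* Stepping straight to a continuously chosen root shows that $b_\infty(n,n-1)\le g(n)$.

For the converse, let $\mathcal C$ be the set of monic polynomials of degree $n$ whose roots sum to zero and whose critical values all lie on the unit circle. We use a theorem of Thurston and his coauthors [12], stated also in [13, Theorem 6.12]: *the space of monic polynomials of degree $n$ with distinct roots summing to zero deformation retracts onto $\mathcal C$.* Translating the variable, we see that $\mathcal P_n$ also deformation retracts onto $\mathcal C$. The root covering is therefore induced from its restriction to $\mathcal C$. So it suffices to show that a complete system of $N$ trials yields $N$ open sets covering $\mathcal C$, each with a continuous root.

First we choose a starting point $z(P)$, continuous on $\mathcal C$, with $P(z(P))=1$. No $t>1$ is a critical value. Hence the solution of $P(x)=t$ that is asymptotic to $t^{1/n}>0$ as $t\to+\infty$ continues to a function $z_t(P)$, continuous on $\mathcal C\times(1,\infty)$.

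Fix $P_0\in\mathcal C$, and surround the solutions of $P_0(x)=1$ by arbitrarily small disjoint discs. For some $\epsilon>0$, all $P$ near $P_0$ and all $1<t\le1+\epsilon$, the point $z_t(P)$ lies in one of these discs. The disc does not depend on $t$, by connectedness. It does not depend on $P$ near $P_0$, by continuity at $t=1+\epsilon$. Thus $z(P)=\lim_{t\downarrow1}z_t(P)$ exists and is continuous.

Next, a polynomial $P\in\mathcal C$ has no critical values in the open unit disc. If $|P(x)|<1$, the segment from $P(x)$ to $0$ therefore lifts uniquely to a path from $x$ to a root. Call this root $\mathrm{rt}(P,x)$. It is continuous in $(P,x)$, by the homotopy lifting property.

Given a complete system, put $x_j(P)=z(P)+w_j(P,z(P))$. The open sets $\{P\in\mathcal C:|P(x_j(P))|<1\}$ cover $\mathcal C$, and $\mathrm{rt}(P,x_j(P))$ is a continuous root on the $j$-th of them. By Lemma 1, $g(n)\le b_\infty(n,n-1)$.

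The remaining assertions are known [6], and we recall the reasons. The space $\mathcal P_n$ has the homotopy type of a complex of dimension $n-1$ [14, Theorem 3.13], whence $g(n)\le n$.

Suppose that $g(n)<n$. A partition of unity then distributes unit mass continuously over the roots, always leaving some root with mass zero. Subtracting $1/n$ from each mass gives a permutation-equivariant map from the ordered $n$-tuples of distinct points of $\mathbb C$ to $\{x\in\mathbb R^n:\sum x_i=0\}\setminus\{0\}$. No such map exists when $n$ is a prime power [14, Theorem 1.2]. ∎

**12.** *Proof of Theorem 4.* Let $H_-=(|H|-H)/2$ and $\varepsilon=\min(1,h)/(1+|v|+\|H\|)$. With $e_1,\dots,e_p$ the coordinate vectors, consider the continuous trials

$$s_0=-\varepsilon v,\qquad s_i=\varepsilon H_-e_i\quad(i=1,\dots,p).$$

If $v\ne0$, then $q(s_0)<0$. If $v=0$, then $\sum_{i\ge1} q(s_i)=-\frac12\varepsilon^2\operatorname{tr}H_-^3<0$. So $p+1$ trials suffice.

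Conversely, let $s_1,\dots,s_N$ be a complete system, with steps of any length. For a unit vector $e$ and $-1\le t\le1$, consider

$$q_{e,t}(s)=|s-(e,s)e|^2-(1-|t|)(e,s)^2-t\,(e,s).$$

Its linear part vanishes only for $t=0$, and then $H$ is nondegenerate with a negative eigenvalue. Evaluate the trials on this model and put

$$G_j(e,t)=(e,s_j)\max\{-q_{e,t}(s_j),0\}.$$

The inequality $q_{e,t}(s)<0$ forces $(e,s)\ne0$, so $G=(G_1,\dots,G_N)$ never vanishes. Since $q_{-e,-t}=q_{e,t}$, the map $G$ is odd.

For $t=1$, the inequality $q_{e,1}(s)<0$ forces $(e,s)>0$, so all $G_j(e,1)\ge0$. Extend $G$ to the top of the cylinder $\{|x|\le1\}\times[-1,1]$ by

$$G(\alpha e,1)=\alpha G(e,1)+(1-\alpha)(1,\dots,1),\qquad 0\le\alpha\le1,$$

and to the bottom by oddness. We obtain an odd map from the boundary of the cylinder, a $p$-sphere, to $\mathbb R^N\setminus\{0\}$. The Borsuk–Ulam theorem gives $N\ge p+1$. ∎

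**13.** We end with two complements to the case $r=n-1$, $n\ge2$.

1) *On the class of all nonconstant polynomials of degree at most $n$, the least number of branches is $n+1$ even when the step length is unrestricted.*

The trials of Sec. 4, with $m=n$, are still defined, continuous and complete on this class. Conversely, take any complete system for it. On the compact set of polynomials $T=1+\sum_{k=1}^n t_k\zeta^k$ with $\sum|t_k|=\frac12$, its trials $w_j(T,0)$ are bounded by some $M$.

For $(P,z)\in X_{n,n-1}$ form $\rho$ and $T$ as in Sec. 4, with $h=1$. Then

$$P(z+\rho\zeta)/P(z)=(1-2\sigma)+2\sigma T(\zeta)$$

identically in $\zeta$. So the steps $\rho\,w_j(T,0)$ form a complete system on $X_{n,n-1}$ with length at most $M$, and Theorem 2 applies.

2) A footnote in [1] distinguishes two versions of Voevodin's step: moving to *some* lower point of a circle, and moving to a *lowest* point. *On the circle of radius $\rho$ from Sec. 4, with $m=n$ and $h<\infty$, both versions need exactly $n+1$ branches on $X_{n,n-1}$.*

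The disc of radius $\rho$ contains no root, so a lowest point relaxes by the minimum modulus principle. The lower bound for both versions is then Theorem 2.

For the upper bound, subtract from $|P(z+\rho e^{i\theta})|^2$ its minimum over $\theta$. The result is a nonnegative, nonzero trigonometric polynomial of degree at most $n$, continuous in $(P,z)$. It has $2k$ zeros in $[0,2\pi)$, counted with multiplicity, where $1\le k\le n$. Let $\iota=1$ if $\theta=0$ is a zero, and $\iota=0$ otherwise.

Both $k$ and $\iota$ are upper semicontinuous, so both are locally constant on each of the $n+1$ level sets of $k+\iota$. On such a set the zeros vary continuously, by Hurwitz's theorem, and none crosses $\theta=0$. The first zero in $[0,2\pi)$ is therefore a continuous choice of a lowest point.

## REFERENCES

1. I. M. Glazman, *Relaxation on surfaces with saddle points*, Dokl. Akad. Nauk SSSR (1965).
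2. V. V. Voevodin, Zh. Vychisl. Mat. Mat. Fiz., 187, as cited in [1].
3. M. Kneser, Math. Z., **177**, 285 (1981).
4. B. Kalantari, *The robust Newton method for polynomials and its polynomiography*, arXiv:2003.00372.
5. S. Smale, *On the topology of algorithms, I*, J. Complexity, **3**, 81 (1987).
6. V. A. Vassiliev, *Complements of Discriminants of Smooth Maps: Topology and Applications*, AMS, 1992, Ch. II.
7. C. McMullen, Ann. of Math., **125**, 467 (1987).
8. M. Shub, S. Smale, J. Complexity, **2**, 2 (1986).
9. A. Kontogiannis, I. Panageas, V. Pollatos, *The computational complexity of avoiding strict saddle points in constrained optimization*, arXiv:2604.02285.
10. W. B. Jones, O. Njåstad, W. J. Thron, Bull. London Math. Soc., **21**, 113 (1989).
11. A. Dold, *Lectures on Algebraic Topology*, Springer, 1972.
12. W. P. Thurston, H. Baik, Y. Gao, J. H. Hubbard, Tan Lei, K. A. Lindsey, D. P. Thurston, *Degree-d invariant laminations*, in *What's Next?*, Ann. of Math. Studies, **205** (2020).
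13. M. Dougherty, J. McCammond, *Continuous noncrossing partitions and weighted circular factorizations*, arXiv:2507.00283.
14. P. V. M. Blagojević, G. M. Ziegler, *Convex equipartitions via equivariant obstruction theory*, Israel J. Math., **200**, 49 (2014); arXiv:1202.5504.
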